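\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oW}{\overline{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}

\title{On minimax estimation of the mean excess function at all thresholds\\ in the Hall and Weibull classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean excess function at a high threshold can be estimated from the exceedances themselves or from a tail model. We determine where the model begins to help and how much can be gained from it, for the Hall class with any tail index $\alpha>1$ and for the Weibull class.

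We first obtain the exact asymptotic mean squared error of the kernel type estimator, which sharpens and corrects the main theorem of Moriyama (2024). We then construct a piecing-together estimator and prove that it attains the minimax rate at every threshold where consistent estimation is possible, inside or beyond the sample. Below an explicit crossover it attains the exact minimax constant, provided that the extreme value index is at most $1/2$. It improves on the order of the kernel estimator's error above the crossover, and at every threshold when $\alpha\le2$. A fully data-driven version keeps these rates throughout the Hall class. In the Weibull class that version is consistent at thresholds as large as any power of the sample size, and this range cannot be enlarged in the minimax sense.
\end{abstract}

\section{Introduction}

An average of the observations above a threshold deteriorates as the threshold rises, because few observations remain. The approximation provided by extreme value theory improves as the threshold rises. The choice between a nonparametric and a model-based estimator therefore depends on how extreme the target is. To locate the boundary one needs the error of each approach, and also a lower bound valid for all estimators.

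Let $X_1,\dots,X_n$ be independent copies of $X$, whose distribution function $F$ is continuous. Put $\oF:=1-F$ and $\Lambda:=-\ln\oF$. The mean excess function (MEF) is
$$e(u):=\E[X-u\mid X>u]=\frac1{\oF(u)}\int_u^\infty\oF(x)\dd x .$$
We write $N:=n\oF(u)$ for the expected number of exceedances. An estimator $\check e$ is assessed by its relative mean squared error (MSE)
$$R(\check e,F,u):=\E[\{\check e(u)/e(u)-1\}^2].$$
The two classes of interest are defined, as $x\to\infty$, by
\begin{align*}
\text{(i) Hall class:}\quad&\oF(x)=Ax^{-\alpha}\{1+Bx^{-\beta}+o(x^{-\beta})\},&&\alpha>1,\ \ A,\beta>0,\ \ B\ne0,\\
\text{(ii) Weibull class:}\quad&\oF(x)=\exp(-Cx^\kappa)\{1+o(1)\},&&C,\kappa>0 .
\end{align*}
Their extreme value indices are $\gamma=1/\alpha$ and $\gamma=0$.

Moriyama (2024) compared kernel, generalized Pareto and plug-in estimators of $e(u)$ in these classes as $u=u_n\to\infty$. Theorem 1 of that paper concerns the kernel estimator. It states an MSE expansion of relative order $1/N$ for the Hall class, and only $o(\cdot)$ bounds for the Weibull class. The present paper improves that theorem in two steps. The first gives the exact MSE in both classes, and shows that the leading constant and the range of $\alpha$ stated there need correction. The second, which is the main one, replaces the rate $1/N$ by the best rate that any estimator can achieve, for all $\alpha>1$ and whether or not $N$ diverges.

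The empirical MEF was studied by Yang (1978), Hall and Wellner (2017) and, at high thresholds, Ghosh and Resnick (2010). For its kernel version at a fixed point see Guillam\'on et al. (1998). The second-order gain from smoothing is familiar for distribution functions (Azzalini 1981). Replacing the largest observations by a fitted tail is the idea of Peng (2001) and Johansson (2003) for the mean. Necir et al. (2010) applied it to the conditional tail expectation, and Alvarez-Iglesias et al. (2015) proposed a hybrid estimator of the mean residual life. Beirlant et al. (1995) studied the MEF of Weibull-type tails. Daouia et al. (2025) give limit laws for estimators of the extreme expected shortfall whenever the first tail moment is finite. These works analyse particular estimators. Lower bounds are known for the tail index, the tail constant and extreme quantiles (Hall and Welsh 1984; Drees 2001; Beirlant et al. 2006; Novak 2014; Carpentier and Kim 2015). We know of no published determination of the minimax risk of the MEF as a function of the threshold.

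Section 2 states the results for each approach, and Section 3 compares them. All proofs are in the Appendix.

\section{Estimation of the mean excess function}
\subsection{The kernel type estimator}

Let $Z$ have a symmetric density $w$ with distribution function $W$. Put $\oW:=1-W$ and $\Omega(z):=\int_z^\infty\oW$. The kernel type estimator with bandwidth $h>0$ is the MEF of the kernel distribution estimator,
$$\widehat e(u):=\frac{\sum_ih\,\Omega(h^{-1}(u-X_i))}{\sum_i\oW(h^{-1}(u-X_i))},\qquad 0/0:=0 .$$
Let $e_h$ be the MEF of $X+hZ$, with $Z$ independent of $X$. Put
$$\sigma^2(u):=\mathrm{Var}(X\mid X>u),\qquad\mu_2:=\int z^2w(z)\dd z,\qquad\psi:=\int zW(z)w(z)\dd z .$$
We use the following conditions.
\begin{itemize}
\item[(K)] There is $M$ such that $\Omega(z)\le M\oW(z)$ for $z\ge0$.
\item[(B)] $h=o(e(u))$ and, unless $w$ has compact support, $h\Lambda(u)=o(u)$.
\item[(S)] For large $x$ the hazard rate $\lambda=\Lambda'$ is positive and continuously differentiable, with $x\lambda'(x)/\lambda(x)\to\kappa-1$ for some $\kappa\ge0$ and $1/\{x\lambda(x)\}\to\gamma\in[0,1/2)$.
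\end{itemize}
All compactly supported kernels and all log-concave kernels satisfy (K). Condition (B) does not require $h\to0$. Condition (S) covers the smooth members of the Hall class with $\alpha>2$, for which $\kappa=0$, and the smooth members of the Weibull class. It also covers the normal, gamma and lognormal distributions.

\begin{theorem}
Suppose {\rm(K)}, $u\to\infty$ and $N\to\infty$.

{\rm(a)} In the Hall class with $\alpha\le2$, $R(\widehat e,F,u)=\infty$ for all $n$, $u$ and $h$.

{\rm(b)} In the Hall class with $\alpha>2$ and in the Weibull class, {\rm(B)} implies
$$\E[(\widehat e(u)-e(u))^2]\sim\{e_h(u)-e(u)\}^2+\frac1n
\begin{dcases}
\frac{\alpha u^{\alpha+2}}{A(\alpha-1)^2(\alpha-2)}&\text{for {\rm(i)},}\\
(C\kappa)^{-2}u^{2-2\kappa}\exp(Cu^\kappa)&\text{for {\rm(ii)}.}
\end{dcases}$$
In both cases the last term is equivalent to $e(u)^2/\{(1-2\gamma)N\}$, and $e_h(u)\sim e(u)$.

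{\rm(c)} Under {\rm(S)} and {\rm(B)},
$$\E[(\widehat e(u)-e(u))^2]=\frac{\sigma^2(u)}N-\frac{2\psi+o(1)}{1-\gamma}\,\frac{he(u)}N+\frac{\mu_2^2(1-\kappa)^2+o(1)}{(1-\gamma)^2}\,\frac{h^4}{u^2}+O\Big(\frac{e(u)^2}{N^2}\Big).$$

{\rm(d)} Suppose {\rm(S)} with $\kappa>0$, that $\phi(t):=\E\ee^{tZ}$ is finite for all $t$, and that $h/e(u)\to s_0\in(0,\infty)$. Then
$$R(\widehat e,F,u)=\frac{\Sigma+o(1)}N+\Big\{(1-\kappa)^2\frac{\phi'(s_0)^2}{\phi(s_0)^2}+o(1)\Big\}\frac{h^2}{u^2},$$
where $\Sigma:=\phi(s_0)^{-2}\int_{\mathbb R}\big(\E[(x+s_0Z-1)\one\{x+s_0Z>0\}]\big)^2\ee^{-x}\dd x\le1/\phi(s_0)<1$.
\end{theorem}

For the Hall class with $\alpha>2$, the terms in $h$ and $h^4$ agree with Moriyama (2024). The leading term stated there contains the second moment of the excess in place of its variance, and is too large by the factor $2(\alpha-1)/\alpha$. For the Weibull class the bounds stated there are $h^4o(u^{4\kappa-2})$ and $n^{-1}o(u^2\exp(Cu^\kappa))$. Theorem 1 gains the factors $u^{-4\kappa}$ and $u^{-2\kappa}$ and supplies the constants.

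\begin{cor}
In Theorem 1{\rm(c)} let $\kappa\neq1$, and suppose that
$$h^*:=\left\{\frac{(1-\gamma)\psi\,e(u)u^2}{2\mu_2^2(1-\kappa)^2N}\right\}^{1/3}$$
satisfies {\rm(B)}. Then $h^*$ is asymptotically optimal among the bandwidths satisfying {\rm(B)}, and its MSE is
$$\frac{\sigma^2(u)}N-\frac{3\psi+o(1)}{2(1-\gamma)}\,\frac{h^*e(u)}N .$$
\end{cor}

In the Weibull class $h^*$ satisfies (B) exactly when $N/(\ln n)^2\to\infty$. When $N=o((\ln n)^2)$, part (d) shows that a bandwidth comparable to $e(u)$ reduces even the leading term.

\subsection{The piecing-together estimator}

To discuss optimality we need uniform versions of the two classes. For $x>0$ put
$$H_\theta(x):=\begin{dcases}(\alpha\ln x-\ln A)_+&\theta=(A,\alpha)\quad\text{(Hall family)},\\ Cx^\kappa&\theta=(C,\kappa)\quad\text{(Weibull family)},\end{dcases}$$
and put $H_\theta(x):=0$ for $x\le0$. Let $e_\theta$ be the MEF of $1-\exp(-H_\theta)$. Let $\Theta$ be the disjoint union of compact sets $\Theta_H\subset(0,\infty)\times(1,\infty)$ and $\Theta_W\subset(0,\infty)^2$ of parameters of the two families.

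An \emph{envelope} is a nonincreasing function $\omega:[0,\infty)\to(0,\infty)$ that tends to zero and for which $\ee^{\rho y}\omega(y)$ is nondecreasing for some $\rho>0$. The class $\cF(\Theta,\omega)$ consists of the continuous $F$ with $\oF>0$ such that, for some $\theta\in\Theta$,
\begin{equation}\label{class}
|\Lambda(x)-H_\theta(x)|\le\omega(\Lambda(x))\qquad\text{for all }x .
\end{equation}
Every member of (i) satisfies \eqref{class} with $\omega(y)=b\ee^{-\beta y/\alpha}$ and $b$ large. This is the type of uniform class used by Hall and Welsh (1984). Every member of (ii) satisfies \eqref{class} for some envelope, because any bounded $g\ge0$ tending to zero is dominated by the envelope
\begin{equation}\label{major}
\omega(y)=\ee^{-y}+\sup_{z\ge0}g(z)\ee^{-(y-z)_+}.
\end{equation}

The estimator has two tuning constants, $1\le\ell\le y/2$. Let $X_{n,1}\le\dots\le X_{n,n}$ be the order statistics, and put
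$$k:=\lceil n\ee^{-y}\rceil,\qquad k_0:=\lceil n\ee^{\ell-y}\rceil,\qquad\widehat x_1:=X_{n,n-k},\qquad\widehat x_0:=X_{n,n-k_0}.$$
Select the Hall family if $\widehat x_1>\exp(\sqrt{\ln n})$, and the Weibull family otherwise. Fit it by matching quantiles, as in Pickands (1975): $H_{\widehat\theta}(\widehat x_1)=y$ and $H_{\widehat\theta}(\widehat x_0)=y-\ell$. Thus
$$\widehat\alpha=\frac{\ell}{\ln(\widehat x_1/\widehat x_0)}\qquad\text{or}\qquad\widehat\kappa=\frac{\ln\{y/(y-\ell)\}}{\ln(\widehat x_1/\widehat x_0)},\quad\widehat C=y\,\widehat x_1^{-\widehat\kappa}.$$
Put $e^\sharp(x):=\min\{e_{\widehat\theta}(x),nx\}$, where $e_{\widehat\theta}=\infty$ if $\widehat\alpha\le1$. If $0<\widehat x_0<\widehat x_1$ fails, put $e^\sharp:=0$. With $N_u:=\#\{i:X_i>u\}$, define for $u\ge0$
\begin{equation}\label{est}
\widetilde e(u):=\frac{\sum_i(X_i\wedge\widehat x_1-u)_++k\,e^\sharp(u\vee\widehat x_1)}{N_u\vee k}.
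\end{equation}
For $u<\widehat x_1$ this is the empirical MEF with the $k$ largest observations replaced by their fitted mean, following Peng (2001). For $u\ge\widehat x_1$ it is a plug-in estimator.

Let $y_n$ be the solution of $n\ee^{-y}\omega(y)^2=1$, and put
$$\delta_n:=\min_{1\le\ell\le y_n/2}\frac{\omega(y_n-\ell)}\ell,\qquad D:=y_n-\Lambda(u),\qquad v_\gamma(D):=\int_0^D\ee^{(2\gamma-1)z}\dd z .$$
Let $L:=1$ in the Hall family and $L:=1+\ln(1\vee\{\Lambda(u)/y_n\})$ in the Weibull family. The minimax rate turns out to be
$$r_n(F,u):=\begin{dcases}\{1+v_\gamma(D)\}/N&D\ge0,\\ \{\omega(\Lambda(u))+\delta_nL\}^2&D<0 .\end{dcases}$$

\begin{theorem}
Take $y=y_n$ and an $\ell$ attaining $\delta_n$. For every $K>0$ there is $c$ such that, for all large $n$,
$$R(\widetilde e,F,u)\le c\,r_n(F,u)$$
for all $F\in\cF(\Theta,\omega)$ and all $u\ge0$ with $\delta_nL\le K$. Along any sequence $(F,u)$ in this class with $\gamma\le1/2$, $u\to\infty$ and $D\to\infty$,
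$$R(\widetilde e,F,u)\le\{1+o(1)\}\,v_\gamma(D)/N .$$
\end{theorem}

No density is assumed, and the estimator does not use $\Theta$. Since $\delta_n\to0$, the condition $\delta_nL\le K$ is void in the Hall family.

\subsection{Lower bounds for all estimators}

The next theorem shows that both bounds in Theorem 2 are optimal. It also shows that uniformly consistent estimation is impossible unless $\delta_nL\to0$. The infima are taken over all estimators.

\begin{theorem}
Let $\theta_0$ be an interior point of $\Theta_H$ or of $\Theta_W$, let $F_0:=1-\exp(-H_{\theta_0})$, and let $u\to\infty$ at any speed. Compute $\gamma$, $N$ and $D$ under $F_0$.

{\rm(a)} There is $c>0$ such that, for all large $n$,
$$\inf_{\check e}\sup\{R(\check e,F,u):F\in\cF(\Theta,\omega),\ r_n(F,u)\le4r_n(F_0,u)\}\ge c\min\{1,r_n(F_0,u)\}.$$

{\rm(b)} If $\gamma\le1/2$ and $D\to\infty$, then
$$\inf_{\check e}\sup\{R(\check e,F,u):F\in\cF(\{\theta_0\},\omega),\ F(u)=F_0(u)\}\sim\frac{v_\gamma(D)}N\sim
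\begin{dcases}\frac1{(1-2\gamma)N}&\gamma<1/2,\\ \frac DN&\gamma=1/2 .\end{dcases}$$
\end{theorem}

\subsection{Data-driven tuning}

The tuning in Theorem 2 depends on $\omega$. For the tail index in the Hall class, Hall and Welsh (1985) showed that such dependence can be removed. The rule below borrows the use of a small subsample from Hall (1990), and the detection of the level where bias overtakes noise from Drees and Kaufmann (1998).

Set aside $m:=\lceil\sqrt n\rceil$ observations, with order statistics $X'_{m,1}\le\dots\le X'_{m,m}$. Put $Q(z):=\ln(1\vee X'_{m,m-\lceil m\ee^{-z}\rceil})$ and $z^*:=\lfloor\frac14\ln n\rfloor$. If $Q(z^*)\le\sqrt{\ln n}$, take $y=\ln n-\ln\ln n$ and $\ell=y/2$. Otherwise take $y=4\widehat z$ and $\ell=1$, where $\widehat z$ is the largest $z\in\{1,\dots,z^*\}$ such that
\begin{equation}\label{test}
|Q(z)-2Q(z+1)+Q(z+2)|>n^{-1/8}\ee^{z/2},
\end{equation}
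and $\widehat z:=1$ if there is none. Let $\overline e$ be the estimator \eqref{est} computed from the other $n-m$ observations. It involves no unknown quantity.

\begin{theorem}
{\rm(a)} Let $F$ belong to the Hall class, and define $r_n$ and $D$ by the envelope $\ee^{-\beta y/\alpha}$. Then
$$\sup_{u\ge0}\frac{R(\overline e,F,u)}{r_n(F,u)}=O(1).$$
If $\alpha\ge2$, $u\to\infty$ and $u=o(n^{1/(\alpha+2\beta)})$, then $R(\overline e,F,u)\le\{1+o(1)\}v_\gamma(D)/N$.

{\rm(b)} Let $F$ belong to the Weibull class. Then $\sup_{0\le u\le n^K}R(\overline e,F,u)\to0$ for every $K>0$. If $u\to\infty$ and $N\ge(\ln n)^3$, then $R(\overline e,F,u)\le\{1+o(1)\}/N$.
\end{theorem}

The sample maximum in the Weibull class is only of order $(\ln n)^{1/\kappa}$, so the range $u\le n^K$ extends far beyond the data. It is the largest possible range in the following sense.

\begin{cor}
Suppose $\ln u_n/\ln n\to\infty$ and $\Theta_W$ has an interior point. Then there is an envelope $\omega$ such that
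$$\liminf_{n\to\infty}\ \inf_{\check e}\sup_{F\in\cF(\Theta_W,\omega)}R(\check e,F,u_n)>0 .$$
\end{cor}

\section{Comparative study of the estimators}

Put $k_n:=\omega(y_n)^{-2}$, so that $D=\ln(N/k_n)$. The crossover between the nonparametric and the extreme value approach is at $N\asymp k_n$. In the Hall class this means $u\asymp n^{1/(\alpha+2\beta)}$. Table 1 evaluates the rates in the main cases.

\begin{table}[h]
\centering
\caption{Order of the relative MSE. The kernel column shows the variance term under (B) and $N\to\infty$. The minimax rates are truncated at one.}
\medskip
{\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c||c|cc|}
\hline
&$k_n$&kernel&minimax, $N\ge k_n$&minimax, $N<k_n$\\\hline
Hall, $\alpha>2$&$n^{2\beta/(\alpha+2\beta)}$&$N^{-1}$&$N^{-1}$&$k_n^{-1}$\\
Hall, $\alpha=2$&$n^{2\beta/(\alpha+2\beta)}$&$\infty$&$N^{-1}\{1+\ln(N/k_n)\}$&$k_n^{-1}$\\
Hall, $1<\alpha<2$&$n^{2\beta/(\alpha+2\beta)}$&$\infty$&$N^{-1}(N/k_n)^{2/\alpha-1}$&$k_n^{-1}$\\\hline
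Weibull, $\omega(y)=b\ee^{-\rho y}$&$n^{2\rho/(1+2\rho)}$&$N^{-1}$&$N^{-1}$&$k_n^{-1}L^2$\\
Weibull, $\omega(y)=b(1+y)^{-q}$&$(\ln n)^{2q}$&$N^{-1}$&$N^{-1}$&$u^{-2\kappa q}+k_n^{-1}(L/\ln n)^2$\\\hline
\end{tabular}}
\end{table}

If $\gamma<1/2$ and $N/k_n\to\infty$, the variance term of the kernel estimator equals the minimax risk to first order. Even exact knowledge of $\theta$ does not reduce the worst-case error. If $N\to\infty$ and $N/k_n\to0$, then $L$ is bounded and $r_n=O(1/k_n)=o(1/N)$. Hence $\widetilde e$ is better in order than every kernel estimator satisfying (B).

If $\alpha\le2$, neither pure approach is adequate below the crossover. The kernel estimator has infinite MSE. The plug-in estimator $u/(\widehat\alpha-1)$ aims at $u/(\alpha-1)$, whose squared relative distance from $e(u)$ is of order $u^{-2\beta}\gg1/k_n$. The piecing-together estimator achieves $o(1/k_n)$ when $N/k_n\to\infty$.

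All comparisons here are asymptotic. The exact minimax constant remains open when $\gamma>1/2$ or $N=O(k_n)$. Theorem 4 holds for each fixed $F$, and in the Weibull class it does not claim adaptation to the envelope.

\appendix
\section*{Appendix}

The letter $c$ denotes positive constants that may change from line to line.

\section{Proofs of Theorem 1 and Corollary 1}

Put $p:=\oF(u)$, $s:=h/e(u)$, $Y:=(X-u)/e(u)$ and
$$V:=W(Y/s),\qquad T:=s\,\Omega(-Y/s)=Y_++s\,\Omega(|Y|/s).$$
With $S:=\sum_iV_i$ we have $\widehat e(u)/e(u)=\sum_iT_i/S$. Since $S\le n$, it follows that $\widehat e(u)\ge(X_1-u)_+/n$, which proves (a).

Put $\mu:=\E T/\E V=e_h(u)/e(u)$, $U_*:=T-V$ and $U_0:=(Y-1)\one\{Y>0\}$. By (K),
\begin{equation}\label{VT}
|V-\one\{Y>0\}|=\oW(|Y|/s)\le V,\qquad0\le T-Y_+\le Ms\,\oW(|Y|/s).
\end{equation}
Condition (K) also gives $\Omega'\le-\Omega/M$ on $[0,\infty)$, so $\Omega$ and $\oW$ decay exponentially. The following lemma handles the random denominator using only two moments.

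\begin{lemma}
If $N\to\infty$, $s=O(1)$, $\E V\asymp p$ and $\E Y_+^2=O(p)$, then
$$R(\widehat e,F,u)=(\mu-1)^2+\frac{\E U_*^2}{n(\E V)^2}+O\Big(\frac{|\mu-1|}N+\frac1{N^2}\Big).$$
\end{lemma}

\noindent\emph{Proof.}
Let $U:=T-\mu V$, $\nu:=n\E V\asymp N$ and $\xi:=\widehat e(u)/e(u)-\mu$. Then $\E U=0$. By \eqref{VT} and $\E Y_+=p$, we have $\mu=O(1)$, $\E|U|+\E U^2=O(p)$ and $\E U^2=\E U_*^2+O(|\mu-1|p)$.

Choose a smooth $g_0$ on $[0,\infty)$ that vanishes near $0$, equals $1/x$ for $x\ge1/2$, and satisfies $0\le g_0(x)\le1/x$. Put $g(x):=\nu^{-1}g_0(x/\nu)$, $G:=g^2$ and $\xi':=g(S)\sum_iU_i$. Then $|\xi'|\le|\xi|$, and $\xi'=\xi$ on $\{S\ge\nu/2\}$. Since $T\le(2Y_++Ms)V$, we have $\xi^2\le c+c\sum_i(Y_i)_+^2$. Chernoff's bound for variables in $[0,1]$ gives
$$\E[\xi^2;S<\nu/2]\le c(1+n\E Y_+^2)\,\PP(S-V_1<\nu/2)\le c N\ee^{-N/c}.$$
So the first two moments of $\xi$ and $\xi'$ differ by exponentially small amounts.

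We have $\|g'\|_\infty=O(\nu^{-2})$, $\|G'\|_\infty=O(\nu^{-3})$ and $\|G''\|_\infty=O(\nu^{-4})$. Hence
$$\E\xi'=n\E[U_1\{g(S)-g(S-V_1)\}]=O(1/N).$$
Next, $\E\xi'^2=n\E[U_1^2G(S)]+n(n-1)\E[U_1U_2G(S)]$. Given $X_1$, the variable $S-\nu$ has mean in $[-1,1]$ and second moment at most $\nu+1$. Taylor's formula gives $\E[G(S)\mid X_1]=\nu^{-2}+O(\nu^{-3})$. In the second term, because $\E U=0$, we may replace $G(S)$ by
$$G(S)-G(S-V_1)-G(S-V_2)+G(S-V_1-V_2)=O(\nu^{-4}).$$
Thus $\E\xi'^2=n\E U^2/\nu^2+O(N^{-2})$. Substitute in $R=(\mu-1)^2+2(\mu-1)\E\xi+\E\xi^2$.\qed

\paragraph{Consequences of (S).}
Let $a:=1/\lambda$. Then $\kappa\gamma=0$, $a'(x)=\{1-\kappa+o(1)\}a(x)/x$, $a(x)=O(x)$ and $\oF(x)=o(x^{-2})$. For a differentiable $b>0$ we have $(b\oF)'=-b\lambda\oF\,(1-ab'/b)$. For $b=a$, $a^2/x$ and $a^2$, the limits of $ab'/b$ are $\gamma$, $\gamma$ and $2\gamma$. By l'H\^opital's rule, $\int_u^\infty b\dd F/\{b(u)p\}$ tends to $1/(1-\gamma)$, $1/(1-\gamma)$ and $1/(1-2\gamma)$ respectively. Moreover $e'=e\lambda-1$ and
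$$pe(u)=\int_u^\infty a\dd F=pa(u)+\int_u^\infty a'a\dd F,\qquad\E(X-u)_+^2=2\int_u^\infty ea\dd F .$$
It follows that
\begin{equation}\label{vm}
e(u)\lambda(u)\to\frac1{1-\gamma},\qquad u\lambda(u)e'(u)\to\frac{1-\kappa}{1-\gamma},\qquad\frac{\sigma^2(u)}{e(u)^2}\to\frac1{1-2\gamma}.
\end{equation}

Call $z$ \emph{near} if $|hz|\le u/2$, and \emph{far} otherwise. On $[u/2,2u]$ we have $\lambda\asymp1/e(u)$, so $|\Lambda(u+hz)-\Lambda(u)|\le cs|z|$ for near $z$. For far $z$ we have $\Lambda(u)-\Lambda(u+hz)\le2|z|h\Lambda(u)/u$. If $w$ has compact support and $h/u\to0$, every $z$ with $\oW(|z|)>0$ is eventually near. Hence, under (B), there is $\eta\to0$ such that
\begin{equation}\label{dom}
\oF(u+hz)/p\to1\quad\text{for each }z,\qquad\oF(u+hz)/p\le c\,\ee^{\eta|z|}\quad\text{whenever }\oW(|z|)>0 .
\end{equation}

\paragraph{Proof of (b).}
The distribution $1-\exp(-H_\theta)$ satisfies (S). The ratio $\oF/\exp(-H_\theta)$ tends to one and is bounded away from zero and infinity. So $e\sim e_\theta$, and both \eqref{dom} and the last limit in \eqref{vm} hold for $F$. By dominated convergence,
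$$\E\oW(|Y|/s)=\E[\oF(u-hZ)-\oF(u+hZ);Z>0]=o(p).$$
Now \eqref{VT} gives $\E V\sim p$, $\mu\to1$ and $\E(U_*-U_0)^2=o(p)$. Since $\E U_0^2=p\sigma^2(u)/e(u)^2$, Lemma 1 proves (b).

\paragraph{Proof of (c).}
Put $\Psi(x):=\oF(x)\{e(x)-e(u)\}$. Then $\Psi(u)=0$ and
\begin{equation}\label{bias}
e_h(u)-e(u)=\E\Psi(u+hZ)/\E\oF(u+hZ).
\end{equation}
For large $x$, differentiating twice and using $e'=e\lambda-1$ gives
$$\Psi''(x)=\oF(x)\big[e(u)\lambda'(x)-\lambda(x)e'(u)-e(u)\lambda(x)\{\lambda(x)-\lambda(u)\}\big].$$
At $x=u+hz$ with $z$ near, the first two terms in brackets are $O(1/u)$ and the third is $O(s|z|/u)$. For fixed $z$, \eqref{vm} gives $u\Psi''(u+hz)/p\to-2(1-\kappa)/(1-\gamma)$. Apply Taylor's formula on the near region, where the linear term integrates to zero by symmetry. By \eqref{dom} and dominated convergence, this region contributes $-\{(1-\kappa)/(1-\gamma)+o(1)\}\mu_2ph^2/u$ to the numerator of \eqref{bias}.

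For far $z$, the bound $e(x)\le c(1+|x|)$ gives $|\Psi(u+hz)|\le ch|z|\oF(u+hz)$. This region contributes at most $cph(h/u)^2\E[|Z|^3\ee^{\eta|Z|}]=o(ph^2/u)$. Therefore
$$e_h(u)-e(u)=-\Big\{\frac{1-\kappa}{1-\gamma}+o(1)\Big\}\frac{\mu_2h^2}u,\qquad\mu-1=O(s^2).$$

Regard $V-\one\{Y>0\}$ and $U_*^2-U_0^2$ as functions of $z=(X-u)/h$. By \eqref{VT}, both are bounded in absolute value by $c(1+|z|)\oW(|z|)$. They converge pointwise to $W(z)-\one\{z>0\}$ and $W(z)^2-\one\{z>0\}$. The integrals of these limits are $0$ and $-\int W\oW=-2\psi$. On the near region, $z$ has density
$$ps\cdot e(u)\lambda(u+hz)\,\oF(u+hz)/p .$$
On the far region both functions vanish if $w$ has compact support. Otherwise they are $O(\ee^{-u/(ch)})$, which is $o(ps)$ because $\Lambda(u)=o(u/h)$ and $h/u=O(s)$. Dominated convergence now gives
$$\E V=p\{1+o(s)\},\qquad\E U_*^2=p\Big\{\frac{\sigma^2(u)}{e(u)^2}-\frac{2\psi s}{1-\gamma}+o(s)\Big\},$$
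and Lemma 1 proves (c).

Corollary 1 follows by minimizing the two terms that depend on $h$. The remainder $e(u)^2/N^2$ is negligible because $h^*/e(u)\ge cN^{-1/3}$.

\paragraph{Proof of (d).}
Here $\gamma=0$ and $\Lambda(u)\sim u\lambda(u)/\kappa\asymp u/h$. So the inequality in \eqref{dom} holds with $\eta$ bounded, while $\oF(u+hz)/p\to\ee^{-s_0z}$. Hence $\E V/p\to\phi(s_0)$. By \eqref{vm},
$$\frac{u\{e(u+hz)-e(u)\}}{he(u)}\to(1-\kappa)z .$$
The left side is $O(|z|)$ for near $z$, and $O(|z|u/e(u))=O(z^2)$ for far $z$. So \eqref{bias} gives
$$\mu-1=-\{(1-\kappa)\phi'(s_0)/\phi(s_0)+o(1)\}h/u .$$
Since $\oW$ decays faster than every exponential, the domination used for $U_*^2-U_0^2$ in (c) still applies. The density of $Y$ divided by $p$ now tends to $\ee^{-x}$, and $\E U_0^2/p\to1$. Thus $\E U_*^2/p\to\phi(s_0)^2\Sigma$, and Lemma 1 gives the expansion.

Finally, the function $x\mapsto(x+t-1)\one\{x+t>0\}$ has norm $\ee^{t/2}$ in $L^2(\ee^{-x}\dd x)$. Minkowski's inequality gives $\phi(s_0)^2\Sigma\le\phi(s_0/2)^2\le\phi(s_0)$.\qed

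\section{Proof of Theorem 2}

All constants in this section are uniform in $F\in\cF(\Theta,\omega)$ and $u\ge0$. Write $H:=H_\theta$. By \eqref{class} and the monotonicity of $\omega$,
\begin{equation}\label{approx}
|\ln\{e(x)/e_\theta(x)\}|\le2\omega(\Lambda(x)).
\end{equation}
Where $H(x)>0$, we have $e_\theta(x)=x/(\alpha-1)$ in the Hall family. In the Weibull family $e_\theta(x)=x\chi(\kappa,H(x))$, where
$$\chi(\kappa,t):=\frac1{\kappa t}\int_0^\infty(1+z/t)^{1/\kappa-1}\ee^{-z}\dd z .$$
For $t\ge1$ and $\kappa$ in a compact subset of $(0,\infty)$, direct bounds and differentiation under the integral give
\begin{equation}\label{chi}
\chi\asymp1/t,\qquad\frac{\partial\ln\chi}{\partial\kappa}=O(1),\qquad\frac{\partial\ln\chi}{\partial\ln t}=-1+O(1/t).
\end{equation}
Consequently, for $x\ge0$,
\begin{equation}\label{size}
e(x)\asymp1+x\asymp\ee^{\gamma\Lambda(x)}\ \ \text{(Hall)},\qquad e(x)\asymp\frac{1+x}{1+\Lambda(x)}\asymp\{1+\Lambda(x)\}^{1/\kappa-1}\ \ \text{(Weibull)}.
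\end{equation}
Put $\bar\gamma:=\gamma$ in the Hall family and $\bar\gamma:=1/4$ in the Weibull family. Then
\begin{equation}\label{growth}
e(x)/e(u)\le c\exp[\bar\gamma\{\Lambda(x)-\Lambda(u)\}],\qquad x\ge u\ge0 .
\end{equation}

Let $e^\circ$ be \eqref{est} with the true $e$ in place of $e^\sharp$. We treat general tuning constants, as these are needed for Theorem 4.

\begin{proposition}
Fix $K>0$. Suppose $1\le\ell\le y/2$, $y\ge K^{-1}\ln n$, $k\to\infty$ and
$$\delta:=\{\omega(y-\ell)+k^{-1/2}\}/\ell\le K/\ln n .$$
Define $D$ and $L$ with $y$ in place of $y_n$. Put $\zeta:=\omega(y)+k^{-1/2}+\delta$ if $D\ge0$, and $\zeta:=\omega(\Lambda(u))+\delta L$ if $D<0$. The following hold for large $n$.

{\rm(a)} $R(e^\circ,F,u)\le c\{1+v_\gamma(D)\}/N$ if $D\ge0$, and $R(e^\circ,F,u)\le ck^{-1}\ee^{2\rho D}$ if $D<0$.

{\rm(b)} $R(e^\circ,F,u)\le\{1+o(1)\}v_\gamma(D)/N$ if $\gamma\le1/2$, $u\to\infty$ and $D\to\infty$.

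{\rm(c)} $\E[\{\widetilde e(u)-e^\circ(u)\}^2]/e(u)^2\le c\,\zeta^2\ee^{-2(1-\bar\gamma)D_+}$ if $\delta L\le K$.
\end{proposition}

\noindent\emph{Proof of (a) and (b).}
Use the filtration that reveals the observations in increasing order. For continuous $F$, the process $N_u-N_x-\int_u^xN_z\dd\Lambda(z)$, $x\ge u$, is a martingale with predictable variation $\int_u^xN_z\dd\Lambda(z)$ (Andersen et al. 1993, Chapter II). Put
$$\mathcal M(x):=\sum_i(X_i\wedge x-u)_++N_xe(x).$$
Since $\mathrm de=e\dd\Lambda-\mathrm dx$, we have $\mathrm d\mathcal M=e(x)\{\mathrm dN_x+N_x\dd\Lambda\}$. The time $\tau:=u\vee\widehat x_1=\inf\{x\ge u:N_x\le k\}$ is a stopping time, and
$$e^\circ(u)-e(u)=\{\mathcal M(\tau)-\mathcal M(u)\}/(N_u\vee k).$$
Optional stopping and Fatou's lemma give
\begin{equation}\label{iso}
R(e^\circ,F,u)\le\int_u^\infty\E\Big[\frac{N_x\one\{N_x>k\}}{N_u^2}\Big]\frac{e(x)^2}{e(u)^2}\dd\Lambda(x).
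\end{equation}

Put $z:=\Lambda(x)-\Lambda(u)$. Given $N_u$, the count $N_x$ is binomial with parameters $N_u$ and $\ee^{-z}$. The binomial variable $N_u$ satisfies
\begin{equation}\label{inv}
\E[\{(N_u+1)\cdots(N_u+i)\}^{-1}]\le N^{-i},\qquad i\ge1 .
\end{equation}
Since $1/t\le1/(t+1)+3/\{(t+1)(t+2)\}$ for $t\ge1$, the expectation in \eqref{iso} is at most
\begin{equation}\label{first}
(1+3/N)N^{-1}\ee^{-z}.
\end{equation}
Next fix an integer $j\ge2+2\rho$, and let $(t)_j$ denote the falling factorial. We have $N_x\one\{N_x>k\}\le(N_x)_{j+1}/(k)_j$, $(N_u)_{j+1}\le N_u^2(N_u)_{j-1}$ and $\E(N_u)_{j-1}\le N^{j-1}$. As $k\ge N\ee^{-D}$ and $k\to\infty$, the same expectation is also at most
\begin{equation}\label{second}
N^{j-1}\ee^{-(j+1)z}/(k)_j\le2N^{-1}\ee^{-z}\ee^{j(D-z)}.
\end{equation}

If $D<0$, then \eqref{growth} and \eqref{second} bound \eqref{iso} by $cN^{-1}\ee^{jD}\le ck^{-1}\ee^{(j-1)D}$. If $D\ge0$, use \eqref{first} for $z\le D$ and \eqref{second} for $z>D$. Writing $x=x(z)$, we obtain
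$$R(e^\circ,F,u)\le\frac{1+3/N}N\int_0^D\frac{e(x(z))^2}{e(u)^2}\ee^{-z}\dd z+\frac cN\ee^{(2\bar\gamma-1)D}.$$
Note that
\begin{equation}\label{edge}
\ee^{(2\bar\gamma-1)D}\le1+v_\gamma(D),\qquad\ee^{(2\bar\gamma-1)D}=o(v_\gamma(D))\quad\text{if }\gamma\le1/2\text{ and }D\to\infty .
\end{equation}
With \eqref{growth} this proves (a).

For (b), let $u\to\infty$. In the Hall family \eqref{class} and \eqref{approx} give $e(x(z))/e(u)=\{1+o(1)\}\ee^{\gamma z}$ uniformly in $z\ge0$. In the Weibull family the ratio tends to one for each $z$, and \eqref{growth} provides domination. In both cases the integral is $\{1+o(1)\}v_\gamma(D)$.

\medskip
\noindent\emph{Proof of (c).}
Put
$$\Delta:=1+\sqrt k\,\{|\Lambda(\widehat x_1)-y|+|\Lambda(\widehat x_0)-(y-\ell)|\}.$$
The variables $\Lambda(X_i)$ are standard exponential. For $1\le i<n$ and $z>0$, the binomial Chernoff bounds give
\begin{equation}\label{os}
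\PP(|\Lambda(X_{n,n-i})-\ln(n/i)|>z)\le\ee^{-i(z-1+\ee^{-z})}+\ee^{-i(\ee^z-1-z)}\le2\ee^{-i\min(z,z^2)/3}.
\end{equation}
Rounding $k$ and $k_0$ changes the levels $y$ and $y-\ell$ by $O(1/k)$. Since $k_0\ge k\to\infty$, it follows that $\E\ee^{t\Delta}=O(1)$ for each fixed $t$. We shall show that, on the whole sample space,
\begin{equation}\label{fit}
|e^\sharp(\tau)/e(\tau)-1|\le\zeta\ee^{c\Delta}.
\end{equation}

If $|\Lambda(\widehat x_1)-y|\le1$, then $\omega(\Lambda(\widehat x_1))\le\ee^\rho\omega(y)$. Otherwise $\Delta k^{-1/2}\ge1$ and $\omega(\Lambda(\widehat x_1))\le\omega(0)$. In both cases $\omega(\Lambda(\widehat x_1))\le c\Delta\{\omega(y)+k^{-1/2}\}$. The same argument applies to $\widehat x_0$ at the level $y-\ell$. Hence
\begin{equation}\label{anchors}
|H(\widehat x_1)-y|+|H(\widehat x_0)-(y-\ell)|\le c\ell\delta\Delta,\qquad\omega(\Lambda(\tau))\le c\zeta\Delta .
\end{equation}

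\emph{Case 1: $\delta\Delta\le c_0$, where $c_0$ is a small constant.} By \eqref{anchors}, $y/4\le H(\widehat x_0)<H(\widehat x_1)\le2y$. As $y\asymp\ln n$, we have $\ln\widehat x_1\asymp\ln n$ in the Hall family and $\ln\widehat x_1=O(\ln\ln n)$ in the Weibull family. So the correct family is selected.

In the Hall family,
$$\alpha/\widehat\alpha=\{H(\widehat x_1)-H(\widehat x_0)\}/\ell=1+O(\delta\Delta),$$
and $\widehat\alpha-1\ge(\alpha-1)/2$ for small $c_0$. In the Weibull family, the inequality $\ln\{y/(y-\ell)\}\ge\ell/y$ gives
$$\frac\kappa{\widehat\kappa}=\frac{\ln\{H(\widehat x_1)/H(\widehat x_0)\}}{\ln\{y/(y-\ell)\}}=1+O(\delta\Delta),$$
and therefore
$$\ln\frac{H_{\widehat\theta}(\tau)}{H(\tau)}=\ln\frac y{H(\widehat x_1)}+\Big(\frac{\widehat\kappa}\kappa-1\Big)\ln\frac{H(\tau)}{H(\widehat x_1)}=O(\delta L\Delta).$$
Using \eqref{chi} in the second case, we find in both families that $e_{\widehat\theta}(\tau)\le c\tau\le n\tau$ and $|\ln\{e_{\widehat\theta}(\tau)/e_\theta(\tau)\}|\le c\delta L\Delta$. By \eqref{approx} and \eqref{anchors}, $|\ln\{e^\sharp(\tau)/e(\tau)\}|\le c\zeta\Delta$. Since $\zeta$ is bounded, \eqref{fit} follows.

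\emph{Case 2: $\delta\Delta>c_0$.} Each of $\ln n$, $L$ and $1/\zeta$ is at most $c/\delta$, and hence at most $c\Delta$. By \eqref{size},
$$0\le e^\sharp(\tau)/e(\tau)\le n\tau/e(\tau)\le cn(1+y\ee^L+\Delta)\le\ee^{c\Delta}.$$
So \eqref{fit} holds in this case too.

Finally,
$$\frac{\widetilde e(u)-e^\circ(u)}{e(u)}=\frac k{N_u\vee k}\cdot\frac{e(\tau)}{e(u)}\cdot\Big\{\frac{e^\sharp(\tau)}{e(\tau)}-1\Big\}.$$
The first factor is at most $\min\{1,2k/(N_u+1)\}$, so by \eqref{inv} its $L^4$ norm is at most $c\ee^{-D_+}$. By \eqref{growth} the second factor is at most $c\ee^{\bar\gamma D_++\Delta}$. Now \eqref{fit} and the Cauchy--Schwarz inequality prove (c).\qed

\paragraph{Proof of Theorem 2.}
Since $\omega(0)\ee^{-\rho y}\le\omega(y)\to0$, we have $c\ln n\le y_n\le\ln n$ for large $n$, and $k\ge\omega(y_n)^{-2}\to\infty$. The definition of $\delta_n$ gives
\begin{equation}\label{deltan}
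2\omega(y_n)/y_n\le\delta_n\le\min\{\ee^\rho\omega(y_n),\,2\omega(y_n/2)/y_n\}.
\end{equation}
Thus $\delta\le2\delta_n=o(1/\ln n)$, and Proposition 1 applies with a larger $K$.

If $D\ge0$, then $\zeta^2\le c\,\omega(y_n)^2=c\ee^D/N$. The bound in (c) is then at most $c\ee^{(2\bar\gamma-1)D}/N$, which is controlled by \eqref{edge}. If $D<0$, then $\zeta^2\le4r_n$ and $k^{-1}\ee^{2\rho D}\le\omega(y_n)^2\ee^{2\rho D}\le\omega(\Lambda(u))^2$. Both assertions follow from the triangle inequality in $L^2$.\qed

\section{Proofs of Theorem 3 and Corollary 2}

Write $H:=H_{\theta_0}$, $e_0:=e_{\theta_0}(u)$ and $y:=y_n$. Let $\E_0$ denote expectation under $F_0$.

\paragraph{A perturbation just above the threshold.}
For $d\ge1$ define $u'$ by $H(u')=H(u)+d$. Put
$$q(x):=(x-\E_0[X\mid u<X\le u'])\one\{u<x\le u'\},\qquad J:=\E_0[q(X)^2\mid X>u]/e_0^2 .$$
Let $\mathrm dF_t:=(1+tq)\dd F_0$ for $|t|\le t_0:=\omega(H(u'))/\{2(u'-u)\}$. Then $|tq|\le\omega(H(u'))/2\to0$, and $F_t=F_0$ outside $(u,u')$. Inside this interval $|\Lambda_t-H|\le\omega(H(u'))\le\omega(\Lambda_t)$. So $F_t\in\cF(\{\theta_0\},\omega)$, $F_t(u)=F_0(u)$ and $r_n(F_t,u)=r_n(F_0,u)$.

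The MEF of $F_t$ at $u$ is exactly $e_0+tJe_0^2$, and it equals $\{1+o(1)\}e_0$. The Fisher information of the sample is $I_n(t)=\{1+o(1)\}NJe_0^2$, uniformly in $t$. The van Trees inequality with the squared cosine prior (Gill and Levit 1995) states that every estimator $\check t$ satisfies
$$\sup_{|t|\le t_0}\E_t(\check t-t)^2\ge\{\sup_tI_n(t)+\pi^2/t_0^2\}^{-1}.$$
Hence, for every $\check e$,
\begin{equation}\label{vt}
\sup_tR(\check e,F_t,u)\ge\{1+o(1)\}\frac{J}{N(1+\Gamma)},\qquad\Gamma:=\frac{4\pi^2\{(u'-u)/e_0\}^2}{JN\omega(H(u'))^2}.
\end{equation}

Under $F_0$ and given $X>u$, the variable $(X-u)/e_0$ is a function $G$ of the standard exponential variable $H(X)-H(u)$. In the Hall family $G(z)=(\alpha-1)(\ee^{\gamma z}-1)$. In the Weibull family $G(z)\to z$ locally uniformly. We have $(u'-u)/e_0=G(d)$ and
\begin{equation}\label{J}
J=\int_0^dG(z)^2\ee^{-z}\dd z-\frac1{1-\ee^{-d}}\Big(\int_0^dG(z)\ee^{-z}\dd z\Big)^2 .
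\end{equation}

First fix $d$. Then $J$ tends to a limit $J_d>0$, and $\Gamma\le c/\{N\omega(H(u))^2\}$. Since $N=\ee^D/\omega(y)^2$, the quantity $N\omega(H(u))^2$ is at least $\ee^D$ if $D\ge0$, and at most $1$ if $D<0$. So \eqref{vt} gives the lower bounds
\begin{equation}\label{low1}
c/N\quad(D\ge0),\qquad c\,\omega(H(u))^2\quad(D<0).
\end{equation}
This proves (a) for $\gamma<1/2$ and $D\ge0$. If $D\to\infty$, then $\Gamma\to0$. For $\gamma<1/2$ we have $J_d\to1/(1-2\gamma)$ as $d\to\infty$, which gives the lower bound in (b).

Next let $\gamma\ge1/2$ and $D\ge0$, and take $d=D+1$. By \eqref{J}, $J$ is a positive continuous function of $D\ge0$ that is equivalent to $(\alpha-1)^2v_\gamma(D)$ at infinity. So $J\asymp1+v_\gamma(D)$. Also $N\omega(y+1)^2\ge\ee^{D-2\rho}$, whence $\Gamma\le c\ee^{(2\gamma-1)D}/J$. By \eqref{edge}, $\Gamma$ is bounded, and it tends to zero if $\gamma=1/2$ and $D\to\infty$. This proves (a) for all $D\ge0$, and the lower bound in (b) for $\gamma=1/2$. The upper bound in (b) is Theorem 2.

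\paragraph{A perturbation of the shape parameter.}
Let $D<0$. In view of \eqref{low1}, it remains to obtain the lower bound $c\min\{1,(\delta_nL)^2\}$. We change the tail beyond the crossover, as Hall and Welsh (1984) did for the tail index.

Put $\eta:=\delta_n/(2\ee^\rho)$. By \eqref{deltan}, $\eta\le\omega(y)/2$ and $\eta y\to0$. Define
$$H_1:=\{y+(1+\eta)(H-y)\}_+\ \ \text{(Hall)},\qquad H_1:=y(H/y)^{1+\eta}\ \ \text{(Weibull)}.$$
Then $H_1=H_{\theta_1}$, and $\theta_1\to\theta_0$ because $\eta y\to0$. So $\theta_1\in\Theta$ for large $n$. Let $F_*$ have cumulative hazard $H$ on $\{H\le y\}$ and $H_1$ on $\{H>y\}$.

On $\{H\le y\}$ we have $0\le H-H_1\le\eta\ell$, where $\ell:=y-H$. In the Weibull family this is Bernoulli's inequality. We claim that $\eta\ell\le\omega(y-\ell)$. For $1\le\ell\le y/2$ this follows from the definition of $\delta_n$. For $\ell<1$ and for $y/2<\ell\le y$ it follows from the two upper bounds in \eqref{deltan}. Hence $F_*\in\cF(\Theta,\omega)$. Moreover $H_1(u)\ge H(u)>y$ and $L$ at most doubles, so $r_n(F_*,u)\le4r_n(F_0,u)$.

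On $\{H>y\}$ the hazard ratio $g:=\mathrm dH_1/\mathrm dH$ equals $1+\eta$ or $(1+\eta)(H/y)^\eta$. It is nondecreasing, and $0\le\ln g\le\eta(1+H_1-y)$. On this set the log-likelihood ratio is $\ln g-(H_1-H)$. Integration by parts gives the Kullback--Leibler divergence
$$\mathrm{KL}(F_*,F_0)=\int_{\{H>y\}}\Big(\ln g-1+\frac1g\Big)\dd F_*\le\frac12\int_{\{H>y\}}(\ln g)^2\dd F_*\le\frac52\eta^2\ee^{-y}\le\frac1n .$$
Any two laws satisfy $\int\min(\mathrm dP,\mathrm dP')\ge\frac12\exp\{-\mathrm{KL}(P,P')\}$ (Tsybakov 2009, Lemma 2.6). So the two sample distributions have overlap at least $1/(2\ee)$.

Let $e_1$ be the MEF of $F_*$ at $u$. In the Hall family $e_0/e_1\ge1+\eta$. In the Weibull family the monotonicity of $g$ gives $e_1\le u\chi(\kappa,g(u)H(u))$, so $\ln(e_0/e_1)\ge\frac12\ln g(u)$ by \eqref{chi}. In both cases $\ln(e_0/e_1)\ge\eta L/4$. Every real $a$ therefore satisfies
$$(a/e_0-1)^2+(a/e_1-1)^2\ge\tfrac12(1-e_1/e_0)^2\ge c\min\{1,(\delta_nL)^2\}.$$
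Take $a=\check e(u)$ and integrate against the minimum of the two sample distributions. This completes the proof of Theorem 3.\qed

\paragraph{Proof of Corollary 2.}
By \eqref{major} there is an envelope with $\omega(\ln n)\ge\ln n/\ln u_n$ for large $n$. Since $y_n\le\ln n$, \eqref{deltan} gives $\delta_n\ge2/\ln u_n$. Under $F_0$ we have $D<0$ and $L\sim\kappa\ln u_n$. So $r_n(F_0,u_n)$ is bounded away from zero, and Theorem 3(a) applies.\qed

\section{Proof of Theorem 4}

Fix $F$. Let $\mathcal E$ be the event that
$$|\Lambda(X'_{m,m-\lceil m\ee^{-z}\rceil})-z|\le n^{-3/16}\ee^{z/2}\qquad\text{for }z=1,\dots,z^*+2 .$$
The right side is $O(n^{-1/16})$, and \eqref{os} gives $\PP(\mathcal E^c)\le\exp(-cn^{1/8})$ for large $n$.

For any tuning, $k\ge1$ and $0\le\overline e(u)\le(n+1)(u\vee\widehat x_1)$. Since $\widehat x_1$ is at most the second largest observation of the main sample,
$$\E(u\vee\widehat x_1)^2\le u^2+n^2\E(X_1\wedge X_2)_+^2 .$$
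The last expectation is finite, in the Hall class because $2\alpha>2$. By \eqref{size}, the conditional risk given the subsample is thus bounded by a power of $n$, uniformly over the stated ranges of $u$. So $\mathcal E^c$ contributes $o(n^{-2})$ to the risk. This is negligible, since $1/N\ge1/n$ and, in the Hall class, $r_n\ge c/n$.

On $\mathcal E$ we have $Q(z^*)\asymp\ln n$ in the Hall class and $Q(z^*)=O(\ln\ln n)$ in the Weibull class. So the appropriate branch of the rule is taken. We condition on the subsample and apply Proposition 1 to the remaining $n-m\sim n$ observations.

\paragraph{The Hall class.}
Put $\rho:=\beta/\alpha$. As $x\to\infty$,
$$\alpha\ln x=\Lambda(x)+\ln A+\{BA^{-\rho}+o(1)\}\ee^{-\rho\Lambda(x)}.$$
Let $z_n:=\ln n/\{4(1+2\rho)\}$. On $\mathcal E$, uniformly for $z_n/2\le z\le z^*$,
$$Q(z)-2Q(z+1)+Q(z+2)=\{\alpha^{-1}BA^{-\rho}(1-\ee^{-\rho})^2+o(1)\}\ee^{-\rho z}+O(n^{-3/16}\ee^{z/2}).$$
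The ratio of $\ee^{-\rho z}$ to $n^{-1/8}\ee^{z/2}$ is $\exp\{(\rho+\frac12)(z_n-z)\}$, and $B\ne0$. So there is a constant $c_1$ such that \eqref{test} holds at $z=\lfloor z_n-c_1\rfloor$ and fails for $z\ge z_n+c_1$. Therefore $y=4\widehat z=y_n+O(1)$.

Now $F$ satisfies \eqref{class} with $\omega(y)=b\ee^{-\rho y}$ for some $b$. With $\ell=1$ we have $k^{-1/2}\asymp\delta\asymp\delta_n\asymp n^{-\rho/(1+2\rho)}$. The deduction of Theorem 2 from Proposition 1 thus goes through with $D$ shifted by a bounded amount. Such a shift does not change the order of $r_n$, because its two branches have the same order for bounded $D$. It changes $v_\gamma(D)$ by a factor $1+o(1)$ when $\gamma\le1/2$ and $D\to\infty$. Finally, for $u\to\infty$ we have $D\to\infty$ exactly when $u=o(n^{1/(\alpha+2\beta)})$. This proves (a).

\paragraph{The Weibull class.}
Here $F$ satisfies \eqref{class} for some envelope, $k\sim\ln n$ and $\delta=o(1/\ln n)$. For $u\le n^K$ we have $L=O(\ln n)$, so $\zeta\to0$ uniformly. Proposition 1 bounds the conditional risk by $c(k^{-1}+\zeta^2)$, which tends to zero.

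If $u\to\infty$ and $N\ge(\ln n)^3$, then $\ee^D\sim N/\ln n\ge N^{2/3}$. The bound in Proposition 1(c) is $c\zeta^2\ee^{-3D/2}=o(1/N)$, and Proposition 1(b) completes the proof.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alvarez-Iglesias, A., Newell, J., Scarrott, C. and Hinde, J. (2015). Summarising censored survival data using the mean residual life function. \emph{Stat. Med.} 34, 1965--1976.
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. \emph{Biometrika} 68, 326--328.
\item Beirlant, J., Bouquiaux, C. and Werker, B. J. M. (2006). Semiparametric lower bounds for tail index estimation. \emph{J. Statist. Plann. Inference} 136, 705--729.
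\item Beirlant, J., Broniatowski, M., Teugels, J. L. and Vynckier, P. (1995). The mean residual life function at great age: applications to tail estimation. \emph{J. Statist. Plann. Inference} 45, 21--48.
\item Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.
\item Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2025). Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. \emph{Inf. Inference} 14(3).
\item Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.
\item Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. \emph{Stochastic Process. Appl.} 75, 149--172.
\item Ghosh, S. and Resnick, S. (2010). A discussion on mean excess plots. \emph{Stochastic Process. Appl.} 120, 1492--1517.
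\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Guillam\'on, A., Navarro, J. and Ruiz, J. M. (1998). Nonparametric estimator for mean residual life and vitality function. \emph{Statist. Papers} 39, 263--276.
\item Hall, P. (1990). Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. \emph{J. Multivariate Anal.} 32, 177--203.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Hall, P. and Welsh, A. H. (1985). Adaptive estimates of parameters of regular variation. \emph{Ann. Statist.} 13, 331--341.
\item Hall, W. J. and Wellner, J. A. (2017). Estimation of mean residual life. arXiv:1707.02484.
\item Johansson, J. (2003). Estimating the mean of heavy-tailed distributions. \emph{Extremes} 6, 91--109.
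\item Moriyama, T. (2024). On tail inference in iid settings with nonnegative extreme value index. arXiv:2409.00906.
\item Necir, A., Rassoul, A. and Zitikis, R. (2010). Estimating the conditional tail expectation in the case of heavy-tailed losses. \emph{J. Probab. Stat.}, article 596839.
\item Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli} 20, 979--989.
\item Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.} 52, 255--264.
\item Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Yang, G. L. (1978). Estimation of a biometric function. \emph{Ann. Statist.} 6, 112--116.
\end{list}}

\end{document}
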